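# On Finding a Generalized Lowest Rank Solution by a Single Parameter-Free Concave Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sim proposed to find a generalized lowest rank solution to a linear semi-definite feasibility problem of order $n$ as a limit of solutions to concave minimization problems. We show that one concave minimization problem is enough, and that it needs no data-dependent parameter. The problem has $O(n^3)$ variables and linear semi-definite constraints. For every feasible instance with real data, bounded or not, its global minimizers exist and project onto exactly the generalized lowest rank solutions. Its objective can be quadratic, or of log-det type with any positive shift. We also show what is possible without additional variables. For $n\ge4$, no single continuous objective is exact on all instances. Among concave families that are exact on each instance for all small parameters, the best possible Hölder exponent is $2^{-\Theta(n^2)}$.

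**Keywords.** Rank minimization problem; Concave minimization problem; Exact reformulation; Log-det heuristic.

## 1 Introduction

A generalized lowest rank solution to a linear semi-definite feasibility problem (LSDFP) is a feasible matrix whose diagonal blocks have the smallest sum of ranks. The problem of finding one was introduced by Sim [12], and it contains affine rank minimization and vector cardinality minimization. The main theorem of [12] replaces the rank by concave functions depending on a parameter $\alpha$, such as the log-det function of [6]. It asserts that their minimizers are bounded and that their cluster points, as $\alpha\to0^+$, are optimal.

Related limit theorems are given in [14] for bounded feasible sets and in [8] for convergent sequences of minimizers. Exact continuous surrogates appear in [7, 12] for the vector problem and in [10] for rank problems. Under their respective hypotheses, they require a parameter to pass a threshold that depends on the instance. Exact models without such a parameter are available if non-convex constraints are allowed [2].

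In this note, we remove both the limit and the threshold, while keeping the constraints convex. In Section 2, we first observe that the boundedness assertion of [12] fails. We then give the main result, Theorem 2.1. After an explicit lifting of polynomial size, any function of the class in [12], at any value of $\alpha$, yields exactly the generalized lowest rank solutions. The only assumption on the LSDFP is feasibility. In Section 3, we study objectives on the original feasible set, including non-separable ones and ones that are not functions of eigenvalues. Section 4 concludes the note.

Several ingredients are known. Concave minimization of the trace of a Schur complement is used for feasibility problems in [1]. Repeated squaring by semi-definite constraints goes back to Khachiyan; see [11]. Testing whether a number is nonzero by means of a free multiplier is Rabinowitsch's trick. Our error bound is a consequence of [4, 9], and a version for compact sets is in [3]. The new step in Section 2 is to let the problem scale its own rank defects, so that its minimum is attained even when lower ranks are approached at infinity.

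### 1.1 Notations and Definitions

We write $S^n$ for the symmetric $n\times n$ matrices, and $X\in S^n_+$ or $X\succeq0$ if $X$ is positive semi-definite. Norms and distances are Euclidean (Frobenius), with $\mathrm{dist}(X,\emptyset)=\infty$.

Block sizes $n_1,\dots,n_N$ with sum $n$ are fixed. The block diagonal part of $X$, with blocks $X_{11},\dots,X_{NN}$, is denoted by $\mathcal B(X)$. Its eigenvalues are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$.

The letter $c$ denotes positive constants that may depend on the instance and on the chosen objective, and may change from line to line. Throughout,
$$\Lambda=81^{n^2},\qquad \ell=7n^2,\qquad\text{so that } 2^\ell\ge\Lambda+1 .$$

## 2 Main Results

Let $\mathcal A(X)=(\mathrm{Tr}(A_iX))_{i=1}^m$, where $A_i\in S^n$, and let $b\in\Re^m$. The problem under study is
$$\min\ \sum_{k=1}^N\mathrm{rank}(X_{kk})\quad\text{subject to}\quad \mathcal A(X)=b,\ X\in S^n_+ . \tag{1}$$
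We assume that its feasible set $\mathcal C$ is nonempty, and denote its optimal value by $r^*$. Put
$$\mathcal C_s=\{X\in\mathcal C\mid \mathrm{rank}\,\mathcal B(X)\le s\}.$$
Then $\mathcal C_s=\emptyset$ for $s<r^*$, and $\mathcal C_{r^*}$ is the optimal set of (1).

Theorem 2.1 of [12] concerns minimizers $X^*_\alpha$ of $\sum_i f^\alpha(\sigma_i(X))$ over $\mathcal C$. The next proposition shows that it fails for both examples of $f^\alpha$ given there.

**Proposition 2.1** *There is an instance with $n=5$ and $N=1$ for which $\|X_\alpha^*\|\to\infty$ as $\alpha\to0^+$, both for $f^\alpha(x)=\log(x+\alpha)$ and for $f^\alpha(x)=x-1/(x+\alpha)$.*

**Proof:** Let $\mathcal C$ consist of the positive semi-definite matrices
$$\begin{pmatrix}u&1\\1&v\end{pmatrix}\oplus\begin{pmatrix}u&v\\v&w\end{pmatrix}\oplus(w).$$
Since $uv\ge1$ and $uw\ge v^2$, we have $u,v,w>0$, so the rank is at least 3. By compactness, $\sigma_3$ is bounded away from zero on each bounded subset of $\mathcal C$. On such a subset,
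$$\sum_i f^\alpha(\sigma_i(X))-2f^\alpha(0) \tag{2}$$
is therefore bounded below uniformly in $\alpha$.

For $v=u^{-1}$ and $w=u^{-3}$, the eigenvalues are $u+u^{-1}$, $u+u^{-3}$, $u^{-3}$, $0$, $0$. The limit of (2) as $\alpha\to0^+$ is a function of $u$. As $u\to\infty$, it equals $-\log u+o(1)$ in the first case and $2u-u^3+o(1)$ in the second. Hence the minimum of (2) tends to $-\infty$, and the minimizers leave every bounded set. **QED**

The boundedness argument in [12] lets one term of the objective tend to $+\infty$, but does not account for the terms that tend to $-\infty$. To control this behaviour at infinity, we use the following result of D'Acunto and Kurdyka [4], in the form given in [9, Corollary 4].

*If $P$ is a real polynomial of degree $e\ge2$ in $l$ variables, then near each of its zeros*
$$\mathrm{dist}(y,P^{-1}(0))^{e(3e-3)^{l-1}}\le c\,|P(y)|. \tag{3}$$

**Proposition 2.2** *There exists $c>0$ such that, for all $0\le s<n$ and $X\in\mathcal C$,*
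$$\min\{1,\mathrm{dist}(X,\mathcal C_s)\}^{\Lambda}\le c\,(1+\mathrm{Tr}X)^{\Lambda}\,\sigma_{s+1}(X). \tag{4}$$

**Proof:** For $y=(L,V,w)\in\Re^{n\times n}\times\Re^{n\times s}\times\Re$, let
$$h(y)=\big(\mathcal A(LL^T)-w^2b,\ \mathcal B(LL^T)-VV^T\big).$$
This is a homogeneous quadratic map in $l\le2n^2$ variables, and its zero set $\Omega$ is a closed cone. Put $D=2\cdot9^{l-1}$. Apply (3) to $\|h\|^2$. By compactness of the unit sphere and homogeneity,
$$\mathrm{dist}(y,\Omega)^D\le c\,\|y\|^D\|h(y)\|\qquad\text{whenever }\|y\|\ge1 .$$

Given $X\in\mathcal C$, take $y=(X^{1/2},V,1)$, where $VV^T$ is obtained from $\mathcal B(X)$ by keeping its $s$ largest eigenvalues. Then $\rho=\|y\|$ satisfies $1\le\rho^2\le1+2\,\mathrm{Tr}X$, and $\|h(y)\|\le\sqrt n\,\sigma_{s+1}(X)$.

Let $(L',V',w')$ be a point of $\Omega$ nearest to $y$, at distance $\delta$. If $\delta\le1/2$, then $w'\ge1/2$ and $X'=L'L'^T/w'^2$ belongs to $\mathcal C_s$. Moreover,
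$$\|X'-X\|\le4\big(\|L'L'^T-X\|+|1-w'^2|\,\|X\|\big)\le20\rho^2\delta .$$
If $\delta>1/2$, then $20\rho^2\delta>1$. In both cases,
$$\min\{1,\mathrm{dist}(X,\mathcal C_s)\}^D\le(20\rho^2\delta)^D\le c\,\rho^{3D}\sigma_{s+1}(X).$$
Since $3D/2\le\Lambda$, (4) follows. **QED**

We now set up the concave minimization problem. Let $f:\Re_+\to\Re$ be continuous and concave, with $f(x)\to\infty$ as $x\to\infty$. Each $f^\alpha$ of [12] has these properties. They imply that $f$ is strictly increasing. For a positive semi-definite matrix $E$ of any order, with eigenvalues $\lambda_j(E)$, define
$$G(E)=\sum_j\big(f(\lambda_j(E))-f(0)\big).$$
The function $G$ is continuous and nonnegative, vanishes only at $0$, and has bounded sublevel sets. It is monotone in the semi-definite order. It is also concave, because a symmetric concave function of the eigenvalues is concave in the matrix [5].

For each $s=0,\dots,n-1$, introduce variables $Z_s\in S^n$, $V_s\in\Re^{n\times s}$ and scalars $u_s,v_s,t_{s,0},\dots,t_{s,\ell}$, with the convention $V_0V_0^T=0$. The *constraints of level $s$* are
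$$
\begin{aligned}
&\mathcal A(Z_s)=t_{s,\ell}\,b,\qquad Z_s\succeq0,\qquad t_{s,0}\ge1,\qquad t_{s,j}\ge t_{s,j-1}^2\quad(1\le j\le\ell),\\
&E_s:=\mathcal B(Z_s)-V_sV_s^T\succeq0,\\
&E_s':=\begin{pmatrix}u_s&t_{s,\ell}+\mathrm{Tr}Z_s\\ t_{s,\ell}+\mathrm{Tr}Z_s&v_s\end{pmatrix}-\begin{pmatrix}t_{s,0}\\ t_{s,\ell}\end{pmatrix}\begin{pmatrix}t_{s,0}\\ t_{s,\ell}\end{pmatrix}^{T}\succeq0 .
\end{aligned}\tag{5}
$$
They imply that $X_s:=Z_s/t_{s,\ell}$ belongs to $\mathcal C$. The matrix $E_s$ measures the failure of $\mathcal B(X_s)$ to have rank at most $s$, magnified by $t_{s,\ell}$. The matrix $E'_s$ ties this magnification to the size of $X_s$.

**Proposition 2.3** *The function $G(E_s)+G(E_s')$ attains its minimum $\mu_s$ subject to (5). If $s\ge r^*$, then $\mu_s=0$. If $s<r^*$, then $E_s\ne0$ at every point satisfying (5).*

**Proof:** Given $X\in\mathcal C$, take
$$t_{s,0}=1+\mathrm{Tr}X,\quad t_{s,j}=t_{s,j-1}^2,\quad Z_s=t_{s,\ell}X,\quad u_s=t_{s,0}^2,\quad v_s=t_{s,\ell}^2 .$$
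Then $E_s'=0$, and (5) holds with $V_s=0$. If $s\ge r^*$, we can take $X\in\mathcal C_s$ and choose $V_s$ so that $E_s=0$. This settles the case $s\ge r^*$.

Next, consider any point satisfying (5). The off-diagonal entry of $E'_s$ is $t_{s,\ell}(1+\mathrm{Tr}X_s-t_{s,0})$, and it is at most $\mathrm{Tr}E_s'$. Since $1\le t_{s,0}\le t_{s,\ell}^{\,2^{-\ell}}$,
$$1+\mathrm{Tr}X_s\le t_{s,0}+\mathrm{Tr}E_s'\le(1+\mathrm{Tr}E'_s)\,t_{s,\ell}^{\,2^{-\ell}}. \tag{6}$$
As $V_sV_s^T$ has rank at most $s$, Weyl's inequality gives $t_{s,\ell}\,\sigma_{s+1}(X_s)\le\mathrm{Tr}E_s$. Substituting these two bounds into (4), with $\theta=1-\Lambda2^{-\ell}>0$, we obtain
$$t_{s,\ell}^{\,\theta}\,\min\{1,\mathrm{dist}(X_s,\mathcal C_s)\}^\Lambda\le c\,(1+\mathrm{Tr}E_s')^\Lambda\,\mathrm{Tr}E_s . \tag{7}$$

Suppose $s<r^*$. The left-hand side of (7) is then $t_{s,\ell}^{\,\theta}\ge1$, so $E_s\neq0$.

On a sublevel set of $G(E_s)+G(E_s')$, the matrices $E_s$ and $E'_s$ are bounded. Hence $t_{s,\ell}$ is bounded by (7), and so is every $t_{s,j}$. By (6), $X_s$ and $Z_s$ are bounded. The definitions of $E_s$ and $E'_s$ then bound $V_s$, $u_s$ and $v_s$. The sublevel sets are thus compact, and the minimum is attained. **QED**

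We link the levels using further variables $X,Y_0,\dots,Y_{n-1}\in S^n$, $M,U\in\Re^{n\times n}$ and $W\in S^{3n}$, where $W$ is partitioned into $n\times n$ blocks. Write
$$\Delta=\mathrm{Diag}\big(\mathrm{Tr}Z_s-\mathrm{Tr}Y_s\big)_{s=0}^{n-1},\qquad R=\begin{pmatrix}M\\ \Delta\\ U\end{pmatrix}.$$
The lifted problem is
$$
\begin{array}{ll}
\min&G(E)+\sum_{s=0}^{n-1}\big(G(E_s)+G(E_s')+G(E_s'')\big)\\[2pt]
\text{subject to}&(5)\ \text{ and }\ E_s'':=Y_s-V_sV_s^T\succeq0,\quad s=0,\dots,n-1,\\[2pt]
&E:=W-RR^T\succeq0,\quad W_{12}=U,\quad W_{33}=\mathcal B(X),\\[2pt]
&\mathcal A(X)=b,\quad X\succeq0 .
\end{array}\tag{8}
$$

Each of $E,E_s,E_s',E_s''$ has the form $P-QQ^T$, with $P$ and $Q$ linear in the variables. Its semi-definiteness is equivalent to
$$\begin{pmatrix}I&Q^T\\Q&P\end{pmatrix}\succeq0 .$$
The constraints $t_{s,j}\ge t_{s,j-1}^2$ have the same form. Also, $P-QQ^T$ is concave in the semi-definite order, so $G(P-QQ^T)$ is concave.

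Hence (8) is a continuous concave minimization problem over an LSDFP. It has $O(n^3)$ scalar variables, $(n+1)m+O(n^2)$ equations, and $O(n^3)$ linear matrix inequalities of order at most $4n$. The data enter only through $\mathcal A(X)=b$ and $\mathcal A(Z_s)=t_{s,\ell}b$. All other coefficients in the constraints are $0$ or $\pm1$.

The main result is as follows.

**Theorem 2.1** *Let $\mathcal C\neq\emptyset$, and let $f:\Re_+\to\Re$ be continuous and concave with $f(x)\to\infty$ as $x\to\infty$. Then (8) has a global minimizer. A matrix $X$ is part of a global minimizer of (8) if and only if it is an optimal solution to (1). At every global minimizer, $\mathrm{rank}\,\Delta=r^*$.*

**Proof:** By Proposition 2.3, the objective of (8) is at least $\mu=\sum_s\mu_s$.

Let $X\in\mathcal C_{r^*}$. The levels have no variables in common, so we can choose a minimizer for each of them. Put $Y_s=V_sV_s^T$. Then $E_s''=0$ and
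$$\Delta=\mathrm{Diag}(\mathrm{Tr}E_0,\dots,\mathrm{Tr}E_{n-1}). \tag{9}$$
By Proposition 2.3, the first $r^*$ diagonal entries are positive and the others are zero.

Write $\mathcal B(X)=UU^T$, where only the first $r^*$ columns of $U$ are nonzero. Then $U=M\Delta$ for some $M$. With $W=RR^T$, we have $E=0$, $W_{12}=U$ and $W_{33}=\mathcal B(X)$. This is a feasible point of (8) with value $\mu$. Hence the minimum of (8) is $\mu$, and $X$ is part of a global minimizer.

Conversely, consider any global minimizer. Its value is $\mu$, so every level is at its minimum and $E$ and all $E_s''$ vanish. Thus (9) holds, and $\mathrm{rank}\,\Delta=r^*$ by Proposition 2.3. From $W=RR^T$ we get
$$U=W_{12}=M\Delta,\qquad \mathcal B(X)=W_{33}=UU^T .$$
Therefore $\mathrm{rank}\,\mathcal B(X)\le r^*$. Since $X\in\mathcal C$, it is optimal for (1). **QED**

When (8) is solved only approximately, we make no claim about the variable $X$. The solution can be read from the levels instead, with no boundedness assumption.

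**Corollary 2.1** *For each instance and each $f$ as above, there exist $c,\varepsilon_0>0$ with the following property. Suppose that a feasible point of (8) has value within $\varepsilon$ of the minimum, where $0<\varepsilon\le\varepsilon_0$. Then $r^*$ is the number of indices $s$ with $\mathrm{Tr}E_s>\sqrt\varepsilon$. If $r^*<n$, then*
$$\mathrm{dist}(X_{r^*},\mathcal C_{r^*})\le c\,\varepsilon^{1/\Lambda}.$$

**Proof:** We have $G(E_s)+G(E_s')\le\mu_s+\varepsilon$ for each $s$, so the $E_s'$ are uniformly bounded. For $s<r^*$, (7) bounds $\mathrm{Tr}E_s$ away from zero.

For $s\ge r^*$, we have $G(E_s)\le\varepsilon$. Since $f(x)-f(0)\ge(f(1)-f(0))\min\{x,1\}$, this gives $\mathrm{Tr}E_s\le c\varepsilon$ for small $\varepsilon$. The first claim follows. The second is (7) with $s=r^*$. **QED**

### 2.1 Examples of $f$

Take $f(x)=\log(x+\alpha)$. Up to a constant, each term in the objective of (8) is
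$$\log\det\begin{pmatrix}I&Q^T\\Q&P+\alpha I\end{pmatrix}.$$
This log-det problem solves (1) for every $\alpha>0$, for instance $\alpha=1$. In particular, it solves the instance of Proposition 2.1.

Another choice is $f(x)=x$. Each term is then $\mathrm{Tr}P-\|Q\|^2$. Thus (1) is solved by minimizing one concave quadratic function, which depends only on $n$.

## 3 A Related Problem

It is natural to ask what can be achieved on $\mathcal C$ itself. Call $F:S^n_+\to\Re$ *exact* on an instance if it attains its minimum over $\mathcal C$ and all its minimizers are optimal for (1). We first note that Theorem 2.1 has no analogue in this setting.

**Proposition 3.1** *If $n\ge4$, no continuous function is exact on all instances.*

**Proof:** Consider $D_1=\mathrm{Diag}(1,0,0,0)$, $D_2=\mathrm{Diag}(0,0,1,1)$ and $D_3=\mathrm{Diag}(1,\varepsilon,\varepsilon,0)$, where $\varepsilon>0$, padded with zeros. For $i=1,2$, the line through $D_i$ and $D_{i+1}$ meets $S^n_+$ in the segment between them. On that segment, $D_i$ is the only matrix of lowest rank. Exactness gives $F(D_1)<F(D_2)<F(D_3)$. Letting $\varepsilon\to0^+$ gives a contradiction. **QED**

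We therefore allow a parameter whose threshold depends on the instance. With $p=2^{-7n^2}$ and $0<\alpha\le1$, let
$$\Phi^\alpha(X)=\sum_{i=1}^n\min\big\{1,\ \alpha^{-1}(1+\mathrm{Tr}X)^{1-p}\sigma_i(X)^p\big\}.$$
This is the usual capped $\ell_p$ penalty, modified by a weight that couples the eigenvalues. Weighted geometric means are concave, so $\Phi^\alpha$ is a symmetric concave function of the eigenvalues of $\mathcal B(X)$. It is therefore concave on $S^n_+$. It is also $p$-Hölder on bounded sets.

**Theorem 3.1** *For each feasible instance and all sufficiently small $\alpha$:*

*(i) The minimum of $\Phi^\alpha$ over $\mathcal C$ is $r^*$, and its set of minimizers is $\mathcal C_{r^*}$.*

*(ii) The minimizers of $\Phi^\alpha(X)+\alpha\,\mathrm{Tr}X$ over $\mathcal C$ are exactly the optimal solutions to (1) of least trace. They form a nonempty compact set independent of $\alpha$.*

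**Proof:** For $i\le r^*$, (4) with $s=i-1$ gives $\sigma_i(X)\ge c^{-1}(1+\mathrm{Tr}X)^{-\Lambda}$ on $\mathcal C$. Since $p(\Lambda+1)\le1$, the first $r^*$ terms of $\Phi^\alpha$ equal 1 throughout $\mathcal C$ when $\alpha\le c^{-p}$. The remaining terms are nonnegative, and they all vanish exactly on $\mathcal C_{r^*}$. This proves (i), and also (ii) if $r^*=n$.

Let $r^*<n$, and let $T$ be the least trace on the closed set $\mathcal C_{r^*}$. Suppose that $X\in\mathcal C$ satisfies
$$\Phi^\alpha(X)+\alpha\,\mathrm{Tr}X\le r^*+\alpha T .$$
Then $\mathrm{Tr}X\le T$. Put $\eta=\min\{1,\sigma_{r^*+1}(X)^p\}$. Using (4) and $p\le1/\Lambda$,
$$\eta\le\Phi^\alpha(X)-r^*\le\alpha(T-\mathrm{Tr}X)\le\alpha\min\{T,\sqrt n\,\mathrm{dist}(X,\mathcal C_{r^*})\}\le c\,\alpha\eta,$$
where $c$ is independent of $X$ and $\alpha$. For $\alpha<1/c$, this forces $\eta=0$. Hence $X\in\mathcal C_{r^*}$ and $\mathrm{Tr}X=T$, which proves (ii). **QED**

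The order of $\log(1/p)$ cannot be improved by any concave family. In particular, locally Lipschitz objectives, such as those of Section 2.1, cannot succeed without additional variables.

**Theorem 3.2** *Let $n\ge5$, $N=1$ and $q>2^{-\lfloor n/5\rfloor^2}$. Let $F^\alpha:S^n_+\to\Re$, $0<\alpha\le1$, be concave functions, each $q$-Hölder on bounded sets. Then there are a feasible instance and a sequence $\alpha_l\to0^+$ such that no $F^{\alpha_l}$ is exact on that instance.*

**Proof:** Put $d=\lfloor n/5\rfloor$, $K=d^2$ and $\delta=1/(2d)$.

*Step 1: A chain of squarings.* The following arrangement adapts Strassen's degeneration of a matrix product into independent scalar products [13].

List variables $z_{i,j}$, $1\le i,j\le d$, in lexicographic order as $z_1,\dots,z_K$. Set $z_{i,j}=0$ for all other $i$. Define row vectors
$$P_a=(z_{a-j,j})_{j=1}^d\quad(2\le a\le2d),\qquad P'_a=(z_{a+j,j})_{j=1}^d\quad(|a|<d).$$
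If $z_\nu=z_{i,j}$, let
$$g_\nu(z)=\langle P_{i+j},P'_{i-j}\rangle=z_\nu^2+\sum_{l\ne j}z_{i+j-l,l}\,z_{i-j+l,l}.$$
Every nonzero term in the last sum has a factor that comes after $z_\nu$.

Suppose that $\max_\nu|z_\nu|\le\delta$ and $z_{\nu+1}=g_\nu(z)$ for all $\nu<K$. We claim that
$$\tfrac23z_\nu^2\le z_{\nu+1}\le2z_\nu^2\le|z_\nu|\qquad(\nu<K). \tag{10}$$
Indeed, by backward induction, $|z_{\nu+1}|$ is the largest of $|z_{\nu+1}|,\dots,|z_K|$. Hence $|z_{\nu+1}-z_\nu^2|\le d\delta|z_{\nu+1}|=|z_{\nu+1}|/2$, which gives (10).

*Step 2: Four instances.* Let $B=B(z,x)\in\Re^{(n-d)\times d}$ have as rows all $P_a$ and $P_a'$, then $(x,0,\dots,0)$, and then zero rows. There is at least one zero row. Let $\mathcal K$ be the cone of matrices
$$X=\begin{pmatrix}uI_d&B^T\\B&W\end{pmatrix}\succeq0$$
that satisfy the following linear conditions:

- For $z_\nu=z_{i,j}$ with $\nu<K$, the entry of $W$ indexed by the rows $P_{i+j}$ and $P'_{i-j}$ equals $z_{\nu+1}$.
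- $X_{nn}=z_K$ and $\mathrm{Tr}W-X_{nn}=\delta z_1$.

If $u=0$, then $B=0$. If $u=1$, then $W\succeq BB^T$, so $\|B\|^2\le\delta z_1\le\delta\|B\|$ and $\|B\|\le\delta$. Consequently $|x|\le u/2$ on $\mathcal K$.

If $u=1$, the rank of $X$ is at least $d$, with equality only if $W=BB^T$. In that case $z_K=0$ and (10) applies. Hence $z_1=0$ and $B=0$, so $X$ equals $Y:=I_d\oplus0$.

With $J=I_d\oplus(-I_{n-d})$, define
$$\mathcal D_1=\mathcal K\cap\{u=1\},\qquad \mathcal D_2=J(\mathcal K\cap\{u+x=1\})J,$$
$$\mathcal D_3=\mathcal K\cap\{x=1\},\qquad \mathcal D_4=\{X\succeq0\mid X_{n1}=1\}.$$
The unique matrix of lowest rank in each of $\mathcal D_1$ and $\mathcal D_2$ is $Y$.

By the implicit function theorem, the equations $\delta z_1=\|B(z,t)\|^2$ and $z_{\nu+1}=g_\nu(z)$, $\nu<K$, have a smooth solution $z(t)=O(t^2)$ near $t=0$. By (10), $0\le z_K(t)=O(t^{2^K})$. With $e_n$ the last unit vector, put
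$$H(t)=\begin{pmatrix}I&0\\B(z(t),t)&I\end{pmatrix},\quad Y(t)=H(t)YH(t)^T,\quad X(t)=Y(t)+z_K(t)e_ne_n^T .$$
For small $t>0$, we have $X(t)\in\mathcal D_1$, $JX(t)J/(1+t)\in\mathcal D_2$ and $X(t)/t\in\mathcal D_3$. Moreover,
$$JY(t)J=H(t)^{-1}YH(t)^{-T},\qquad\|X(t)-Y(t)\|^q=o(t). \tag{11}$$

*Step 3: The objective does not increase along certain rays.* Suppose the theorem is false. For each invertible $Q$, some $F^{1/j}$, with $j$ a positive integer, is then exact on all four instances $Q\mathcal D_iQ^T$. By Baire's theorem, one function $F=F^{1/j}$ has this property for a dense subset $\mathcal Q$ of a nonempty bounded open set $\mathcal O$ of invertible matrices.

Let $\phi(Q)=F(QYQ^T)$. For $Q\in\mathcal Q$, exactness on the first two instances gives
$$\phi(Q)\le F(QX(t)Q^T),\qquad \phi(Q)\le F\big(QJX(t)JQ^T/(1+t)\big).$$
By continuity, these inequalities hold on $\mathcal O$. By (11) and Hölder continuity, uniformly on $\mathcal O$,
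$$\phi(Q)\le\phi(QH(t))+o(t),\qquad\phi(Q)\le\phi\big(QH(t)^{-1}/\sqrt{1+t}\big)+o(t).$$
Fix $Q\in\mathcal O$. Apply the second inequality at $QH(t)$, which lies in $\mathcal O$ for small $t$, and combine it with the first. This gives
$$\phi(Q)\le\phi\big(Q/\sqrt{1+t}\big)+o(t).$$
The concave function $\tau\mapsto F(\tau QYQ^T)$ thus has nonpositive left derivative at 1. It is therefore nonincreasing on $[1,\infty)$, for every $Q\in\mathcal O$.

*Step 4: The contradiction.* Fix $Q\in\mathcal Q$ and write $\tilde F(X)=F(QXQ^T)$. Use concavity, then (11), and then Step 3 at $QH(t)$, to obtain
$$
\begin{aligned}
t\tilde F(X(t)/t)+(1-t)\tilde F(Y(t))&\le\tilde F\big(X(t)+(1-t)Y(t)\big)\\
&\le\tilde F\big((2-t)Y(t)\big)+o(t)\le\tilde F(Y(t))+o(t).
\end{aligned}
$$
Thus $\tilde F(X(t)/t)\le\tilde F(Y(t))+o(1)$, and so $\inf_{\mathcal D_3}\tilde F\le\tilde F(Y)$.

Now take $X\in\mathcal K$, $X'\succeq0$, $X^0\in\mathcal D_4$ and $0<\varepsilon<1$. Since $X_{n1}=0$, we have $X^0+X/\varepsilon\in\mathcal D_4$. By concavity,
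$$\tilde F\big((1-\varepsilon)X'+\varepsilon X^0+X\big)\ge(1-\varepsilon)\tilde F(X')+\varepsilon\min_{\mathcal D_4}\tilde F .$$
Letting $\varepsilon\to0^+$ gives $\tilde F(X'+X)\ge\tilde F(X')$.

Every $X\in\mathcal D_3$ has $u\ge2$ and $X/u\in\mathcal D_1\setminus\{Y\}$. The last inequality and exactness on $\mathcal D_1$ give
$$\tilde F(X)\ge\tilde F(X/u)>\tilde F(Y).$$
Hence $\tilde F$ has no minimizer on $\mathcal D_3$, which contradicts exactness. **QED**

## 4 Conclusion

For every feasible instance, the generalized lowest rank solutions are the projection of the global minimizers of one concave minimization problem of polynomial size, with no data-dependent parameter (Theorem 2.1). On the original feasible set, such a parameter is unavoidable for $n\ge4$ (Proposition 3.1), and the best Hölder exponent of a concave family that is eventually exact on every instance is $2^{-\Theta(n^2)}$ (Theorems 3.1 and 3.2).

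These results concern global minimization. They give neither an efficient algorithm for the NP-hard problem (1) nor a guarantee for local methods. It would be interesting to know whether a parameter-free lifting with $O(n^2)$ variables exists.
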